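# This Too Shall Pass: Timed Reachability Games under Delayed Control with Overloads of Bounded Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timed game under delayed control, the controller's actions remain pending for some time before they are executed. Larsen and Zimmermann proved that reachability is undecidable in general. When at most $B$ actions may be pending, with $B$ in unary, they placed the problem between ExpTime and 2ExpTime. We show that it is ExpTime-complete, and 2ExpTime-complete for binary $B$.

We then extend decidability beyond bounded schedules. Any number of actions may be pending, provided that every period with more than $B$ of them lasts less than $H$ time units and that at most $B$ of them are due at the same instant. For every fixed $H\ge1$, reachability is $(2H-1)$-ExpTime-complete for unary $B$ and $2H$-ExpTime-complete for binary $B$. Neither proviso alone yields decidability.

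## 1 Introduction

A command sent to a physical device takes time to have an effect. Larsen and Zimmermann [10] model this by *timed games under delayed control*, in which the controller enters actions into a schedule and each action is executed when its delay has expired. Since a schedule can act as a queue, these games are undecidable. For schedules with at most $B$ entries, $B$ in unary, they give a doubly-exponential algorithm and an ExpTime lower bound, and leave the exact complexity open.

A fixed bound excludes bursts, where many commands are issued in a short time and the backlog then clears. We show that such bursts can be handled, and determine their exact cost. Three lines of earlier work are relevant.

- *Delayed control.* Chen et al. [6] study the discrete-time setting, and Fränzle et al. [7] relate it to delay games. In dense time, Ganty and Majumdar [8] prove undecidability for event-driven programs that post tasks for later execution. We know of no improvement to the bounds of [10].
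- *Bounded time.* Some undecidable real-time problems become decidable, with nonelementary complexity, over a bounded horizon. Jenkins et al. [9] prove this for alternating timed automata by solving games. We bound each burst separately, and limit neither the number of bursts nor the duration of a play.
- *Multi-pushdown systems.* Abdulla et al. [1] limit the context switches of a stack only while its size exceeds a threshold. Our restriction is a timed analogue of theirs. Meyer and van der Wall [11] show that games with $k$ phases are $k$-ExpTime-complete.

Call a period with more than $B$ pending actions an *overload*. We require that each overload lasts less than $H$ time units and that at most $B$ actions are due simultaneously. The case $H=0$ is that of bounded schedules. Our main result is that deciding reachability is complete for the following classes.

| | $B$ in unary | $B$ in binary |
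|---|---|---|
| $H=0$ (bounded schedules) | ExpTime | 2ExpTime |
| fixed $H\ge1$ | $(2H-1)$-ExpTime | $2H$-ExpTime |
| $H$ in the input, in unary | Tower | Tower |

Thus, after the first, each time unit of overload costs exactly two exponentials. All lower bounds hold with one clock and the single delay $1$. Without the limit on simultaneous actions, even reachability within one time unit is undecidable.

The top left entry closes the gap in [10] and is the easiest one. It can also be obtained from the reduction given there, which adds exponentially many locations but only $B$ clocks, since region graphs are polynomial in the number of locations. The main work lies in the algorithm for overloads and in the matching lower bounds.

We use several known tools: regions written as words [2, 12], the determinization of alternating automata [5], nested addresses in the tradition of Stockmeyer [14] (see [4] for games), and the use of the schedule as a queue [10].

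## 2 Preliminaries

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-ExpTime contains the problems decidable in time $\exp_k(\mathrm{poly}(n))$. The class Tower contains those decidable in time $\exp_{f(n)}(1)$ for an elementary function $f$. Completeness for Tower refers to elementary reductions [13].

**Proposition 1 ([5]).** *For $k\ge1$, every language in $k$-ExpTime is accepted by a one-tape alternating Turing machine in space $\exp_{k-1}(\mathrm{poly}(n))$.*

### 2.1 Timed Games under Delayed Control

We recall the model of [10]. A game $\mathcal D$ is based on a timed automaton with locations $L$, clocks $X$, invariants, and edges $(\ell,g,a,Y,\ell')$ with guard $g$, label $a$ and reset set $Y\subseteq X$. Guards and invariants are conjunctions of comparisons between a clock and an integer. There are target locations $F\subseteq L$ and a finite set $T\subseteq\mathbb N$ of delays. We write $|\mathcal D|$ for the length of the description, with numbers in binary.

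A label is an uncontrollable action from $\mathsf{Act}_u$, a control action from $\mathsf{Act}_c$, or a scheduling action $\mathsf{schd}(a,t)$ with $a\in\mathsf{Act}_c$ and $t\in T$. An edge is *available* if its guard holds and the invariant of its target holds after the reset. Every control action must have an available edge for every location and valuation. In our constructions, missing edges of this kind lead to a sink outside $F$.

A state $(\ell,v,\sigma)$ consists of a location, a valuation satisfying its invariant, and a *schedule* $\sigma=(a_0,t_0)\cdots(a_{k-1},t_{k-1})$. The *entries* of $\sigma$ are control actions with real timestamps $0\le t_0\le\dots\le t_{k-1}$. The initial state has the initial location, all clocks at zero, and an empty schedule. There are four kinds of transitions.

- A delay $\delta$ adds $\delta$ to all clocks and subtracts it from all timestamps. It is possible if the invariant stays true and no timestamp becomes negative. We write $s+\delta$ for the result.
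- An available uncontrollable edge is taken, and $\sigma$ is unchanged.
- If $t_0=0$, an available edge labeled $a_0$ is taken and the first entry is removed.
- An available edge labeled $\mathsf{schd}(a,t)$ is taken, and $(a,t)$ is inserted at any place that keeps $\sigma$ sorted.

Transitions of the second and third kind are *environment transitions*.

### 2.2 Plays

In [10], a strategy waits (written $\lambda$) until it issues a scheduling action, and all remaining choices are adversarial. We use the customary round-based reading of this, which also fixes how zero delays and idle plays are treated.

In a state $s$, the controller (she) either *proposes* a pair $(\delta,\alpha)$, where the scheduling action $\alpha$ is enabled in $s+\delta$, or she *passes*.

- After a proposal, the environment takes an $\alpha$-transition from $s+\delta$, or an environment transition from $s+\delta'$ for some $\delta'\le\delta$.
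- After a pass, it takes an environment transition after any possible delay. It may instead end the play if arbitrarily long delays are possible, or if some delay leads to a state from which no environment transition is enabled, immediately or after a further delay.

As in [10], the environment decides where a new entry goes among entries with the same timestamp.

## 3 Timed Games with Bounded Overloads

Fix integers $B\ge1$ and $H\ge0$. A state is *light* if its schedule has at most $B$ entries, and *overloaded* otherwise. An *overload* of a finite run is a maximal infix of overloaded states. Its duration is the sum of its delays. The run is *admissible* if

- **(O)** every overload has duration less than $H$, and
- **(S)** no schedule has more than $B$ entries with the same timestamp.

The controller *$(B,H)$-wins* $\mathcal D$ if she has a strategy under which every play has an admissible prefix ending in $F$.

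For $H=0$, condition (O) forbids overloaded states and implies (S). Proposing an action when the schedule is full then loses, because the environment can accept the proposal. Hence $(B,0)$-winning is winning with schedules bounded by $B$, as in [10].

**Example 1.** A piston reacts after 22 seconds, and one kick is scheduled for each arriving box. Boxes arrive at distinct instants, in bursts of at most 5 seconds that are separated by more than 22 seconds. The schedule empties between bursts, so no overload lasts more than 27 seconds. These runs are admissible for $B=1$ and $H=28$, however many boxes a burst contains.

Section 4 shows that neither condition suffices alone. Section 5 presents the algorithm, and Section 6 the lower bounds.

## 4 Undecidability for Simultaneous Actions

The undecidability proof of [10] uses only schedules with pairwise distinct timestamps, so (S) alone does not give decidability. A run of duration at most $1$ satisfies (O) for every $H\ge2$. The next theorem therefore shows that (O) alone does not give it either.

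**Theorem 1.** *It is undecidable whether the controller can force a visit to $F$ by time $1$ when schedules are unrestricted. This holds for one clock and $T=\{1\}$.*

*Proof.* We reduce from halting of two-counter machines. Each line of such a machine increments a counter, decrements it if it is positive, branches on whether it is zero, or stops.

The game has a clock $x$ that is never reset, and control actions $I_0,D_0,I_1,D_1,P,\#$. Every scheduling edge has guard $x=0$ and delay $1$. The first edge schedules $\#$ and leads to the first line. The stop line is a target.

Every other line $\ell$ is a location with invariant $x\le0$ and uncontrollable edges to $(\ell,\mathit{zero})$ and $(\ell,\mathit{positive})$. By its choice, the environment makes a statement $\beta$ about the counter $i$ used in line $\ell$. One scheduling edge leaves $(\ell,\beta)$, and it leads to the next line according to $\ell$ and $\beta$. It schedules $I_i$ for an increment, $D_i$ for a decrement with $\beta=\mathit{positive}$, and $P$ otherwise.

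Call a word *tidy* if it ends in $\#$ and, after deleting all $P$'s, belongs to
$$(I_0D_0)^*I_0^*\,(I_1D_1)^*I_1^*\,\#.$$
In a tidy word, a finite automaton can test whether $I_i$ and $D_i$ occur equally often, and so can check $\beta$. From $(\ell,\beta)$, edges labeled by control actions run such a deterministic automaton on the schedule when it is executed at time $1$. The automaton enters $F$ on reading $\#$ if the word so far is untidy or contradicts $\beta$. It also enters $F$ on any letter after $\#$. Thus, passing from $(\ell,\beta)$ onwards reaches $F$ exactly if the schedule is untidy or contradicts $\beta$.

Suppose the machine halts. The controller keeps scheduling while the schedule is tidy and the statements are true, and passes otherwise. While the statements are true, the number of $I_i$'s minus the number of $D_i$'s is the value of counter $i$. She therefore reaches the stop line at time $0$ or another target at time $1$.

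Suppose the machine does not halt. The environment makes true statements and keeps the schedule tidy. It inserts $I_i$ at the end of block $i$, inserts $D_i$ directly after the first unmatched $I_i$, and inserts $P$ at the front. Then no target is reached. ∎

## 5 Decidability for Bounded Overloads

We first pass to an infinite game on regions and write regions as words, so that each time unit of an overload becomes one left-to-right sweep. We then eliminate the sweeps one at a time, starting from the last.

### 5.1 The Region Game

Add a clock $z$ that is reset exactly by the discrete transitions leaving light states. In an overloaded state, $z$ is the age of the current overload. Let $K\ge1$ be the least bound on $H$ and all constants and delays of $\mathcal D$. We view an entry with timestamp $t$ as a further clock with value $K-t$.

Two states are equivalent if they have the same location and the same sequence of pending actions and, for all clocks $y,y'$ (including $z$ and the entries), agree on

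- the number $\min(\lfloor y\rfloor,K+1)$,
- whether $\mathrm{frac}(y)=0$, and
- whether $\mathrm{frac}(y)\le\mathrm{frac}(y')$.

The classes are called *regions*. They are those of Alur and Dill [3], except that we also keep the fractional order of large clocks. Scheduling creates a clock with an integer value, and the allowed places for the new entry depend only on comparisons with an integer. So, as usual, equivalent states have matching discrete transitions.

Delays from equivalent states pass through the same sequence $r,r^+,r^{++},\dots$ of regions, which we call their *chain*. Time *can advance* from $r$ if the chain does not end at $r$. A bounded delay covers only finitely many steps of the chain.

Put $b=B(1+H|T|)$. A region is *bad* if

1. it is overloaded and $z\ge H$, or
2. more than $B$ entries share a timestamp, or
3. more than $b$ timestamps share a fractional part.

A region is *good* if it is not bad and its location is in $F$.

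A run is admissible if and only if it visits no bad region. Indeed, items 1 and 2 express the failure of (O) and (S), and item 3 cannot occur on an admissible run. To see the latter, consider an overloaded state. At most $B$ of its entries predate the overload. The other entries with a given fractional part were scheduled at no more than $H$ different instants, since all delays in $T$ are integers. By (S), each instant and each delay contributes at most $B$ entries. Note also that badness persists as time passes.

The *region game* $\mathcal R$ stops with a win for the controller in good regions, and with a loss in bad ones. In any other region $r$, she selects $\lambda$ or an enabled scheduling action $\alpha$. The environment then takes an environment transition from $r$, or it *complies*:

- Complying with $\alpha$ means taking an $\alpha$-transition.
- Complying with $\lambda$ leads to $r^+$ if time can advance. Otherwise the play stops, and the controller wins exactly if $r$ has an environment transition.

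The controller loses infinite plays.

**Lemma 1.** *The controller $(B,H)$-wins $\mathcal D$ if and only if she wins $\mathcal R$ from the initial region.*

*Proof.* As $\mathcal R$ is a reachability game, one player has a positional winning strategy. After a pass in $\mathcal D$, the environment may end the play exactly if the chain is infinite or its last region has no environment transition.

Let the controller win $\mathcal R$ with a strategy $g$, and consider a state whose region is winning but not good. No region of its chain is good. If $g$ selects a scheduling action somewhere on the chain, she proposes the first such action, with a delay leading into the corresponding region. Otherwise she passes, and the environment cannot end the play because $g$ is winning. Each reply corresponds to finitely many rounds of $\mathcal R$ consistent with $g$. So every play reaches a good region without visiting a bad one.

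Now let the environment win $\mathcal R$ with a strategy $h$. It reads a proposal $(\delta,\alpha)$ as the selections $\lambda,\dots,\lambda,\alpha$ along the chain up to the delay $\delta$, and a pass as $\lambda,\lambda,\dots$. There are three cases.

- If $h$ takes a discrete transition, the environment takes a matching one in the same region. After a proposal, this is possible within the delay $\delta$.
- If a bad region is reached first, the environment chooses a reply whose delay reaches that region. If there is no such reply, it may end the play, and does so.
- Otherwise the controller has passed. Since $h$ is winning, the environment may end the play.

In no case does an admissible prefix end in $F$. ∎

### 5.2 Regions as Words

The *position* of a clock or entry $y$ is $\mathrm{frac}(z-y)$, which does not change as time passes. The *letter* at a position records

- the clocks from $X\cup\{z\}$ at that position, and
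- the pairs $(a_i,\lfloor t_i\rfloor)$ of the entries at that position, in schedule order.

Let $\theta=\mathrm{frac}(z)$. The *current letter* $c$ is the possibly empty letter at $\theta$. It contains exactly the clocks and entries with integer values. Let $u$ and $w$ list the nonempty letters at positions below and above $\theta$, respectively, in increasing order. The *core* $q$ consists of the location, the region of the clocks $X\cup\{z\}$ alone, and $c$.

Reading $c$, then $u$ backwards, then $w$ backwards lists all clocks and entries by increasing fractional part. The word $u$ holds those $y$ with $0<\mathrm{frac}(y)\le\mathrm{frac}(z)$. Hence the triple $(u,q,w)$ and the region determine each other, and we identify them.

For $Y\subseteq X$, let $u\setminus Y$ result from $u$ by deleting the clocks in $Y$ and dropping letters that become empty. The moves from an overloaded region $(u,q,w)$ that is not bad have the following forms.

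- **(R1)** A discrete transition with reset set $Y$ leads to $(u\setminus Y,q',w\setminus Y)$. The possible labels, sets $Y$ and cores $q'$ depend only on $q$. This is because an entry has an integer timestamp when it is created or executed, and so lies in the current letter.
- **(R2)** If $c$ is nonempty, advancing time leads to $(uc^-,q',w)$, where $c^-$ is $c$ with every $\lfloor t_i\rfloor$ decreased by one. Both $q'$ and whether time can advance depend only on $q$.
- **(R3)** If $c$ is empty and $w=c'w'$, advancing time leads to $(u,q',w')$. Both $q'$ and whether time can advance depend only on $q$ and $c'$.
- **(R4)** If $c$ and $w$ are empty, then $u=c'u'$ with $z$ in $c'$. Advancing time leads to $(\varepsilon,q',u')$, where $q'$ depends only on $q$ and $c'$. As $z$ becomes an integer, the next region of $X\cup\{z\}$ is determined by $q$. So $q$ alone determines whether time can advance.

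Only (R4) changes $\lfloor z\rfloor$, which it increases by one. In every case, $q'$ shows whether the new region is good or bad.

Let $\Gamma$ be the set of nonempty letters with at most $b$ entries. For $u\in\Gamma^*$, put $\kappa(u)=u$ if $u$ contains at most $B$ entries and no clock twice, and $\kappa(u)=\top$ otherwise. Both $\kappa(uc)$ and $\kappa(cu)$ are determined by $\kappa(u)$ and $c$.

Let $n=|\mathcal D|+B+H$. We have
$$|\Gamma|\le 2^{|X|+1}\bigl(|\mathsf{Act}_c|(K+1)+1\bigr)^b=2^{\mathrm{poly}(n)}.$$
A light region, like a value of $\kappa$ other than $\top$, has at most $B+|X|+1$ nonempty letters. We can therefore fix $N=2^{\mathrm{poly}(n)}$ with $N\ge2$ that bounds $n$, $2^{|X|}$, $|\Gamma|$, and the numbers of light regions, of values of $\kappa$, of cores of regions that are not bad, and of ways to play one round.

### 5.3 Eliminating Overloads

For a set $U$ of light regions, let $\mathcal R_U$ be the variant of $\mathcal R$ that stops at the first light region, with a win for the controller exactly if that region is in $U$.

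**Lemma 2.** *Let $H\ge1$. Given $U$ and an overloaded region $(\varepsilon,q,w)$ with $z=0$, the winner of $\mathcal R_U$ from that region can be computed in time polynomial in $|w|$ and $\exp_{2H-2}(3N^5)$.*

*Proof.* Bad regions are losing. For $0\le j<H$, let *sweep $j$* consist of the overloaded regions with $\lfloor z\rfloor=j$ that are not bad. For $j=H,\dots,1$ we construct a deterministic automaton $\mathcal C_j$ over $\Gamma$ with the following property.

> If (R4) is possible from a region $(u,q,\varepsilon)$ of sweep $j-1$, then the winner of $\mathcal R_U$ from its successor can be looked up from $q$ and the state $\mathcal C_j(u)$ reached on $u$.

For $j=H$ the successor is bad, so one state suffices. Now let $0\le j<H$ and assume that $\mathcal C_{j+1}$ is given.

*Summarizing the left word.* Define
$$\pi(u)=\bigl(\kappa(u),\ (\mathcal C_{j+1}(u\setminus Y))_{Y\subseteq X}\bigr).$$
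We can compute $\pi(uc)$ from $\pi(u)$ and $c$. If no clock occurs twice in $u$, we can also compute $\pi(u\setminus Y)$ from $\pi(u)$ and $Y$. For this, note that deletion preserves the number of entries and that $(u\setminus Y)\setminus Y'=u\setminus(Y\cup Y')$.

Let $M_j$ be the set of triples $(p,q,Y)$ consisting of a tuple $p$ of the above format, a core $q$, and a set $Y\subseteq X$. Then
$$|M_j|\le N^3|\mathcal C_{j+1}|^N.\tag{1}$$

We define a reachability game $\mathcal G_j$ on $M_j\times\Gamma^*$. If no clock occurs twice in $w$, the vertex $((p,q,Y),w)$ *represents* every region $(u,q,w\setminus Y)$ of sweep $j$ with $\pi(u)=p$. Thus $Y$ collects the deletions not yet carried out in $w$.

If deleting $Y$ empties the first letter of $w$, the only move drops that letter. Otherwise a round copies a round of $\mathcal R_U$:

- (R1) with reset set $Y'$ deletes $Y'$ in the summary $p$, updates the core, and replaces $Y$ by $Y\cup Y'$.
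- (R2) appends $c^-$ in the summary and updates the core.
- (R3) removes the first letter of $w$, deletes $Y$ from it, and uses the result to update the core.
- (R4) stops the play. The winner is looked up using $q$ and the component $\mathcal C_{j+1}(u)$ of $p$.

Stops at good and bad regions, and where time cannot advance, are as in $\mathcal R$. After (R1), the new triple and $\kappa(w)$ determine whether the region is light. If it is, they determine the entire region, and the play stops according to $U$. Vertices that represent no region follow the same rules, with any undefined outcome counted as a loss.

By (R1)–(R4), a vertex and a region it represents have matching rounds, apart from finitely many dropped letters. Matching rounds preserve representation or stop with the correct winner. So the vertex and the region have the same winner.

*Reading the right word backwards.* Let $\mathrm{Win}(w)$ be the set of $m\in M_j$ such that the controller wins $\mathcal G_j$ from $(m,w)$. A round from $(m,cw)$ depends only on $m$, $c$ and $\kappa(cw)$. It stops, keeps the word $cw$, or shortens it to $w$. Consequently,
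$$\bigl(\mathrm{Win}(cw),\kappa(cw)\bigr)\quad\text{is determined by}\quad c\ \text{ and }\ \bigl(\mathrm{Win}(w),\kappa(w)\bigr).$$
To compute it, solve a finite reachability game on $M_j$ in which a move to $(m',w)$ counts as a win exactly if $m'\in\mathrm{Win}(w)$. The set $\mathrm{Win}(\varepsilon)$ is likewise obtained from a finite game on $M_j$. This gives a deterministic automaton with at most $N2^{|M_j|}$ states that computes $\mathrm{Win}(w)$ from right to left.

*Reversing the direction.* Let $j\ge1$. For each core $q'$, reversal and the subset construction give a deterministic left-to-right automaton with at most $2^{N2^{|M_j|}}$ states for
$$\{u' \mid (\pi(\varepsilon),q',\emptyset)\in\mathrm{Win}(u')\}.$$
The automaton $\mathcal C_j$ stores the first letter $c'$ of its input $c'u'$ and runs all these automata on $u'$. The successor under (R4) is $(\varepsilon,q',u')$, with $q'$ determined by $q$ and $c'$. So $\mathcal C_j$ has the required property, and
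$$|\mathcal C_j|\le 1+N\,2^{N^2 2^{|M_j|}}\le 2^{N^3 2^{|M_j|}}.\tag{2}$$

For $j=0$ we build no automaton. We only compute $\mathrm{Win}(w)$ for the given word $w$, by solving $|w|+1$ games on $M_0$, and test whether it contains $(\pi(\varepsilon),q,\emptyset)$.

*Cost.* By (1), $|M_{H-1}|\le N^5$. If $|M_j|\le\mu$ and $\mu\ge N^5$, then (1) and (2) give
$$|M_{j-1}|\le 2^{N^5 2^\mu}\le 2^{2^{2\mu}}\le\tfrac13\exp_2(3\mu).$$
By induction, $|M_j|\le\frac13\exp_{2(H-1-j)}(3N^5)$. All the games and automata above can thus be built and solved in time polynomial in $\exp_{2H-2}(3N^5)$. ∎

We can now prove the upper bound.

**Theorem 2.** *There is a polynomial $P$ such that, given $\mathcal D$, $B$ and $H$, one can decide whether the controller $(B,H)$-wins $\mathcal D$ in time*
$$\exp_{\max(1,\,2H-1)}\bigl(P(|\mathcal D|+B+H)\bigr).$$

*Proof.* For a set $U$ of light regions, let $\Phi(U)$ contain the good light regions, and those light regions in which the controller has a selection all of whose replies lead to

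- a stop that she wins,
- a region in $U$, or
- an overloaded region from which she wins $\mathcal R_U$.

An overloaded successor of a light region has $z=0$ and $B+1$ entries. For $H=0$ it is bad, and for $H\ge1$ Lemma 2 applies to it. So we can compute $\Phi$. As $\Phi$ is monotone, at most $N$ iterations from $\emptyset$ produce its least fixed point $U^*$. Since $N=2^{\mathrm{poly}(n)}$, this takes the stated time.

By induction on the iterations, composing strategies, the controller wins $\mathcal R$ from every region in $U^*$. Conversely, let $W$ consist of $U^*$ and the overloaded regions from which she wins $\mathcal R_{U^*}$. Then $W$ contains all good regions. It also contains every region that is not bad and from which she can force a round to end in $W$ or in a winning stop. So the environment can keep any play that starts outside $W$ away from $W$ and from winning stops.

Thus $U^*$ is exactly the set of light regions from which she wins $\mathcal R$. The initial region is light, and Lemma 1 completes the proof. ∎

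## 6 Queue Games are Timed Games under Delayed Control

We show that Theorem 2 is optimal. First we let a timed game simulate a game on a queue, using one time unit per pass over the queue. Then we show that each pass can check two further levels of nested addresses.

### 6.1 Simulating a Queue

A *queue game* has a finite alphabet $\Sigma$ and finitely many states, each owned by one player, with an initial state and a target state. The queue is initially empty.

An environment state has a nonempty set of successors, from which the environment picks one. A controller state has two partial maps $\mathit{wr}$ and $\mathit{rd}$ from $\Sigma$ to states. There, the controller either *writes* a letter $a$ to the end of the queue and moves to $\mathit{wr}(a)$, or *reads*, which removes the first letter $a$ and leads to $\mathit{rd}(a)$. She loses if she reads from an empty queue or if the successor is undefined. She wins by reaching the target.

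*Pass $0$* of a play consists of the moves before the first read. *Pass $i+1$* begins with the move that reads the first letter written in pass $i$. All letters read in pass $i+1$ were thus written in pass $i$.

Given a queue game $\mathcal Q$, define $\mathcal D_{\mathcal Q}$ as follows. Its locations are the states of $\mathcal Q$ and a sink, and its only target is that of $\mathcal Q$. We set $\mathsf{Act}_c=\Sigma$ and $T=\{1\}$. A single clock $x$ is reset on every edge.

- Writing $a$ is an edge labeled $\mathsf{schd}(a,1)$ with guard $x>0$.
- Reading $a$ is an unguarded edge labeled $a$.
- An environment state has invariant $x\le0$ and uncontrollable edges to its successors.

**Lemma 3.**

1. *If the controller does not win $\mathcal Q$, she cannot force a visit to $F$ in $\mathcal D_{\mathcal Q}$, even with unrestricted schedules.*
2. *Suppose she can win $\mathcal Q$ so that the queue has at most $B$ letters before and after every move of the passes $H,H+1,\dots$. Then she $(B,H)$-wins $\mathcal D_{\mathcal Q}$.*

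*Proof.* Positive time elapses between any two scheduling transitions. So timestamps are distinct, each new entry goes to the end of the schedule, and (S) holds.

For item 1, the environment has a winning strategy in $\mathcal Q$, which it follows at its own locations. Elsewhere it accepts every proposal. If the controller proposes nothing, it executes the first entry, or ends the play when the schedule is empty. Up to a visit to the sink, the result is a play of $\mathcal Q$ consistent with its strategy.

For item 2, the controller reads by proposing nothing. She makes her $m$-th write after the delay $\epsilon_m=\min(2^{-m-1},t_0/2)$, where the second term is omitted for an empty schedule. Inductively, all timestamps are positive at the start of each round. So the environment cannot interrupt a write or execute an entry at one of its own locations. The play therefore follows her strategy in $\mathcal Q$.

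A move of pass $i$ happens by time $i+\epsilon_1+\dots+\epsilon_m\le i+\frac12$, where $m$ counts the writes so far. This follows by induction: the $m$-th write takes time $\epsilon_m$, environment moves take no time, and a read in pass $i$ comes one time unit after a write in pass $i-1$. For $H\ge1$, all overloaded states thus occur by time $H-\frac12$. For $H=0$ there are none. Hence (O) holds. ∎

### 6.2 Names

A *name of level $0$* is a word $\langle_0\,s\,\rangle_0$ with $s\in\{0,1\}^*$. A *name of level $i+1$* is a word $\langle_{i+1}\,\xi_1\cdots\xi_r\,\rangle_{i+1}$ whose *members* $\xi_1,\dots,\xi_r$ are names of level $i$. Let $\sqsubseteq_0$ be equality, and define
$$\xi\sqsubseteq_{i+1}\eta\quad\iff\quad\forall\xi'\in\xi\ \ \exists\eta'\in\eta:\ \eta'\sqsubseteq_i\xi'.$$
The two sides are swapped at each level. This is what will let a single pass descend two levels.

**Lemma 4.** *For $p\ge1$ and $i\ge0$, there is a set $\mathcal N_i$ of at least $4\exp_{i+1}(p)$ names of level $i$ on which $\sqsubseteq_i$ is equality, and in which all bit strings have length $p+2$.*

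*Proof.* Let $\mathcal N_0$ contain all names with $p+2$ bits. For each subset of $\mathcal N_i$ of size $\lfloor|\mathcal N_i|/2\rfloor$, put one name with exactly these members into $\mathcal N_{i+1}$. On these names, $\sqsubseteq_{i+1}$ is inclusion between sets of equal size, which is equality. With $m=\exp_{i+1}(p)\ge2$, we get
$$|\mathcal N_{i+1}|\ge2^{\lfloor|\mathcal N_i|/2\rfloor}\ge2^{2m}\ge4\cdot2^m.\qquad∎$$

### 6.3 Simulating Alternating Machines

Fix an alternating machine $\mathcal M$. We view acceptance as a game in which the existential player must reach an accepting state. We assume that the initial state is not accepting and that some transition applies whenever the state is not accepting. A configuration is written as the tape content, padded with blanks, with the state attached to the scanned symbol and a marker $\#$ at the end.

**Lemma 5.** *Given an input $e$ and $H\ge1$, one can construct a queue game in time polynomial in $|e|+H$ such that the following hold.*

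1. *If the controller wins, then $\mathcal M$ accepts $e$.*
2. *If $p\ge1$ and $\mathcal M$ accepts $e$ using configurations of length $\exp_{2H-2}(p)$, she can win with at most $2p+12$ letters in the queue before and after every move of the passes $H,H+1,\dots$. For $H=1$, this bound also holds in pass $0$.*

*Proof.* In both constructions below, the finite control remembers the state and scanned symbol of the latest configuration. The environment chooses the next transition at universal states. At existential states, the controller chooses it by writing a letter, which is discarded when read. She loses if the head would move onto $\#$.

For $H=1$, she writes the initial configuration in pass $0$, with as many blanks as she likes. Each further pass replaces the configuration by its successor, which requires only a one-letter buffer. She wins on reaching an accepting state. Both claims follow directly.

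Now let $H\ge2$ and $k=2H-3$.

*Writing a computation.* A *cell* consists of a name of level $k$, an *old* symbol and a *new* symbol. A *row* is a sequence of cells whose old symbols spell a configuration and whose new symbols spell its successor under the chosen transition. The last cell, and no other, carries $\#$.

In pass $0$, the controller writes rows one after another. The finite control enforces their format. It also enforces that the first row starts from the initial configuration, with any number of blanks. It checks neither the choice of names nor that consecutive rows fit together.

From the second row on, the environment may *challenge* after each cell. The controller wins if she completes a row with an accepting new configuration and is not challenged.

*Challenges.* Suppose the challenge comes after cell $j$. Let $\xi_1,\xi_2,\dots$ be the names in the previous row and $\eta_1,\dots,\eta_j$ those in the current row. Write $R(i,i')$ for $\xi_i\sqsubseteq_k\eta_{i'}$. The environment announces one of three claims.

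- **(C1)** $j=1$, and $R(1,1)$ fails.
- **(C2)** $j>1$, and for some $i>1$, $R(i-1,j-1)$ holds and $R(i,j)$ fails.
- **(C3)** For some $i$, $R(i,j)$ holds, and the new symbol of cell $i$ in the previous row differs from the old symbol of cell $j$ in the current row.

An end marker is written and pass $1$ begins. As the cells go by, the environment points to the start of cell $1$, $i-1$ or $i$ of the previous row, respectively. For (C2), the controller then writes one of two marks to choose which of the two statements about $R$ she disputes.

This fixes a name $\xi$ in the previous row, a name $\eta\in\{\eta_{j-1},\eta_j\}$, and a disagreement about whether $\xi\sqsubseteq_k\eta$. The finite control cannot recognize $\eta$ in advance, so the environment points to it when it is reached.

At the end of pass $1$, the finite control checks that the environment has pointed to cells in the required places. For (C3), it also checks that the two symbols differ. These are regular conditions. If one fails, the controller wins, whatever else has happened in the pass.

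*Settling the disagreement.* Call the player who denies $\xi\sqsubseteq_k\eta$ *Spoiler*, and the other one *Duplicator*. They evaluate the definition of $\sqsubseteq_k$, with Spoiler picking at universal quantifiers and Duplicator at existential ones. For $i\ge2$,
$$\xi\sqsubseteq_i\eta\iff\forall\xi'\in\xi\ \exists\eta'\in\eta\ \forall\eta''\in\eta'\ \exists\xi''\in\xi':\ \xi''\sqsubseteq_{i-2}\eta''.$$
Since $k$ is odd, the successive picks are made on the sides
$$\xi\mid\eta\,\eta\mid\xi\,\xi\mid\eta\,\eta\mid\cdots\mid\xi\,\xi\mid\eta,$$
which for $k=1$ is just $\xi\mid\eta$. Each side has $(k+1)/2=H-1$ groups of picks. The $\xi$-side precedes the $\eta$-side in the queue. So for $1\le d\le H-1$, pass $d$ can carry out the $d$-th group on the $\xi$-side and then the $d$-th group on the $\eta$-side.

A player decides whether to pick a member just after its opening bracket is read. The environment does so by a move. The controller picks by writing a mark and declines by reading on. A second pick in the same group is made while the member just picked is being read. A player who lets all members go by loses, subject in pass $1$ to the check above.

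Each pass writes back only the last name picked on each side and the end marker, and it discards old marks. After pass $H-1$, the queue holds two names of level $0$, the end marker, and at most three marks. Each later pass removes and compares the first bits of the two names, without lengthening the queue. Duplicator wins if the strings are equal, and Spoiler wins otherwise.

The player who is right about $\xi\sqsubseteq_k\eta$ can win this evaluation. So the environment can win a challenge with a true claim, and the controller can win against a false one. The finite control stores only nesting levels, a pass number up to $H$, a position in $e$, and a constant amount of other information. Its size is therefore polynomial.

*Proof of item 1.* Suppose $\mathcal M$ does not accept $e$. The environment chooses universal transitions by a strategy that avoids accepting states. It challenges at the first cell $j$ for which $R(j,j)$ fails, or whose old symbol differs from the new symbol of cell $j$ in the previous row. That cell of the previous row exists, since the first $j-1$ symbols agree and none of them is $\#$.

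If $R(j,j)$ fails, then (C1) is true, or (C2) is true with $i=j$ by the minimality of $j$. Otherwise (C3) is true with $i=j$. So the environment wins the challenge. If it never challenges, the completed rows form a real computation that follows its strategy, and none of them is accepting. This argument assumes nothing about the names the controller uses, which is why they need no separate check.

*Proof of item 2.* By Lemma 4, $\mathcal N_k$ has at least $\exp_{2H-2}(p)$ elements. The controller assigns distinct names from $\mathcal N_k$ to the positions of a configuration, uses them in every row, and follows an accepting strategy of $\mathcal M$. Then $R(i,i')$ holds exactly if $i=i'$. All three claims are false, so she wins. If pass $H$ is reached, then from its start the queue holds at most $2(p+4)+4=2p+12$ letters. ∎

Combining the two directions gives our main result.

**Theorem 3.** *Fix $H$, and consider the problem of deciding, given $\mathcal D$ and $B$, whether the controller $(B,H)$-wins $\mathcal D$.*

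1. *For $H=0$, it is ExpTime-complete if $B$ is in unary and 2ExpTime-complete if $B$ is in binary.*
2. *For $H\ge1$, it is $(2H-1)$-ExpTime-complete if $B$ is in unary and $2H$-ExpTime-complete if $B$ is in binary.*

*The lower bounds hold with $T=\{1\}$ and one clock that is compared only with $0$.*

*Proof.* The upper bounds follow from Theorem 2, where a binary $B$ adds one exponential.

Let $H\ge1$. By Proposition 1, a language in $(2H-1)$-ExpTime has an alternating machine with configurations of length $\exp_{2H-2}(p)$, where $p=\mathrm{poly}(|e|)$. For a language in $2H$-ExpTime, the same holds with $p=2^{\mathrm{poly}(|e|)}$.

Take the queue game $\mathcal Q$ of Lemma 5 and put $B=2p+12$. This number can be written in polynomial time, in unary in the first case and in binary in the second. By Lemmas 3 and 5, the controller $(B,H)$-wins $\mathcal D_{\mathcal Q}$ exactly if $e$ is accepted.

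For $H=1$, her strategy respects the bound in every pass. So the same reduction works for $H=0$. ∎

**Corollary 1.** *If $H$ is part of the input in unary, the problem is Tower-complete, for either encoding of $B$. Hardness holds already for $B=14$.*

*Proof.* Membership follows from Theorem 2. A language in Tower has a machine with configurations of length $\exp_{f(|e|)}(1)$ for some elementary $f$. Apply Lemmas 3 and 5 with $p=1$ and $H=f(|e|)+1$. This is an elementary reduction. ∎

## 7 Conclusion

Reachability with bounded schedules is ExpTime-complete for a unary bound and 2ExpTime-complete for a binary one. Decidability survives when the bound may be exceeded by any amount, as long as each overload has bounded duration and boundedly many actions are due at once. Neither of these conditions suffices alone. As the permitted duration and the encoding of the bound vary, the problem is complete for every class $k$-ExpTime with $k\ge1$.

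We have treated only reachability, and leave the corresponding classification for safety and parity conditions open. Our lower bounds also use a delay that is short compared with the overload. When all delays are long, as in Example 1, it would be useful to know whether the height of the tower depends only on the ratio of $H$ to the shortest delay.

## References

1. Abdulla, P.A., Atig, M.F., Rezine, O., Stenman, J.: Multi-pushdown systems with budgets. FMCAD 2012.
2. Abdulla, P.A., Jonsson, B.: Model checking of systems with many identical timed processes. Theor. Comput. Sci. 290(1), 2003.
3. Alur, R., Dill, D.L.: A theory of timed automata. Theor. Comput. Sci. 126(2), 1994.
4. Cachat, T., Walukiewicz, I.: The complexity of games on higher order pushdown automata. arXiv:0705.0262, 2007.
5. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1), 1981.
6. Chen, M., Fränzle, M., Li, Y., Mosaad, P.N., Zhan, N.: Indecision and delays are the parents of failure: taming them algorithmically by synthesizing delay-resilient control. Acta Informatica 58(5), 2021.
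7. Fränzle, M., Kröger, P., Winter, S., Zimmermann, M.: On the existence of reactive strategies resilient to delay. Log. Methods Comput. Sci. 21(1), 2025.
8. Ganty, P., Majumdar, R.: Analyzing real-time event-driven programs. FORMATS 2009.
9. Jenkins, M., Ouaknine, J., Rabinovich, A., Worrell, J.: Alternating timed automata over bounded time. LICS 2010.
10. Larsen, K.G., Zimmermann, M.: You may delay, but time will not: timed games under delayed control. arXiv:2502.18972, 2025.
11. Meyer, R., van der Wall, S.: On the complexity of multi-pushdown games. FSTTCS 2020.
12. Ouaknine, J., Worrell, J.: On the language inclusion problem for timed automata: closing a decidability gap. LICS 2004.
13. Schmitz, S.: Complexity hierarchies beyond elementary. ACM Trans. Comput. Theory 8(1), 2016.
14. Stockmeyer, L.J.: The complexity of decision problems in automata theory and logic. PhD thesis, MIT, 1974.
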